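# A SIMULTANEOUS SMOOTH VARIATIONAL PRINCIPLE WITH APPLICATIONS TO NONDEGENERACY AND TO MORSE INEQUALITIES IN SEPARABLE HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We extend the Borwein–Preiss principle from one infimum to countably many finite minimax values, taken over families of compact subsets of a Banach space. One small convex perturbation, which can be taken as differentiable as the norm, concentrates each value on a compact set. For $C^2$ functions on separable Hilbert space we prove more. For an open dense set of admissible convex quadratic perturbations, a finite-dimensional minimax problem such as the mountain pass has an optimal set whose only highest point is a nondegenerate critical point. If the function is also bounded below, its generic perturbation satisfies the Morse inequalities between any two levels. No Palais–Smale or Fredholm condition is assumed.

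*Key words and phrases.* Smooth variational principle, minimax values, monotonicity trick, nondegenerate critical points, Morse inequalities.

**1. Introduction.** The principle of Borwein and Preiss [3, Theorem 2.6] is a smooth counterpart of Ekeland's [6]. It says that a proper lower semicontinuous function, bounded below on a Banach space, attains its infimum once a small multiple of a suitable series $\sum\mu_n\|x-v_n\|^p$ is added. Later versions use bump functions [4] or general gauges [11, 13], show that the bad perturbations form a $\sigma$-porous set [5], or treat a sequence of functions at once [20]. These results concern minima. There are also principles for sup-inf problems in two variables [8].

At higher levels, such as that of a mountain pass [1], Ekeland's principle gives only almost critical points [9]. Under Hölder conditions on the derivatives these have approximate Morse indices [2, 7]. Morse theory itself classically assumes the Palais–Smale condition [17], and the Marino–Prodi perturbation to nondegenerate critical points also assumes Fredholm Hessians [14]. We show that a perturbation of Borwein–Preiss type can replace both assumptions.

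In §2 we prove a principle for countably many minimax problems over compact sets in any Banach space. It contains [3, Theorem 2.6], with the same constants. The centres $v_n$ are replaced by finite-dimensional flats, chosen so large that the minimax values hardly depend on the $n$th weight. For almost all weights, this confines the high parts of suitable nearly optimal sets to the vicinity of a compact set. Differentiating a monotone minimax value is Struwe's device [19, 10], which gives boundedness from one parameter. We use infinitely many adaptively chosen parameters to get compactness.

In §3 we adapt standard deformations to locate critical points. In §4 we show that, for $C^2$ functions on separable Hilbert space and deformable families of bounded dimension, attainment at a single nondegenerate point is typical. In §5 we deduce the generic Morse inequalities for such functions when they are bounded below. Optimal sets and nondegeneracy are claimed only in this Hilbert setting.

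**2. The simultaneous principle.** Let $X$ be a real Banach space, with open balls $B(v,r)$. For a nonempty compact convex set $C$ and $p\ge1$, let $\Lambda_p(C)$ consist of the functions

$$\Delta(x)=\sum_{n\ge0}\mu_n\operatorname{dist}(x,C+E_n)^p,\qquad \mu_n\ge0,\quad\sum\mu_n\le1,\tag{2.1}$$

where $\{0\}=E_0\subset E_1\subset\cdots$ are finite-dimensional subspaces. As in [3], $\#$ denotes a collection of bounded sets, and $\#$-differentiable means Gâteaux differentiable uniformly for directions in each of them. A norm is $\#$-smooth if it is $\#$-differentiable off the origin.

DEFINITION 2.1. A *family* is a nonempty collection $\mathcal F$ of nonempty compact subsets of $X$. The *minimax value* of $f:X\to(-\infty,\infty]$ is

$$c(f)=\inf_{A\in\mathcal F}\sup_A f.$$

Suppose it is finite. A compact set $K$ is a *carrier* of $c(f)$ if, for each open $U\supset K$ and each $\eta>0$, some $A\in\mathcal F$ satisfies

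$$\sup_A f<c(f)+\eta,\qquad \sup_{A\setminus U}f<c(f).\tag{2.2}$$

Here $\sup\emptyset=-\infty$. Taking $U=\emptyset$ shows that a carrier cannot be empty.

PROPOSITION 2.2. (a) *Every carrier contains a minimal carrier $K$. On $K$ we have $f\le c(f)$ if $f$ is lower semicontinuous, and $f=c(f)$ if $f$ is continuous.*

(b) *Each $\Delta\in\Lambda_p(C)$ is convex and continuous. If $p>1$ and the norm is $\#$-smooth, then $\Delta$ is $\#$-differentiable and $\|\nabla\Delta(x)\|\le p\operatorname{dist}(x,C)^{p-1}$.*

PROOF. (a) An open set containing the intersection of a chain of carriers contains one of them. So Zorn's lemma gives a minimal carrier $K$. Let $V$ be open and $\sigma>0$. If $f>c(f)+\sigma$ on $V$, the sets in (2.2) miss $V$ once $\eta<\sigma$. If $f<c(f)-\sigma$ on $V$, points of $V$ cannot spoil the second inequality in (2.2). In both cases $K\setminus V$ is a carrier, so $K\cap V=\emptyset$. Both assertions follow.

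(b) The terms are convex and the series converges uniformly on bounded sets. Closed bounded subsets of $C+E_n$ are compact, so $x$ has a nearest point $v_n$ in $C+E_n$, with $\|x-v_n\|\le\operatorname{dist}(x,C)$. The function $\sum\mu_n\|\cdot-v_n\|^p$ majorizes $\Delta$ and equals it at $x$. It is $\#$-differentiable, since its terms are and their Lipschitz constants on bounded sets are summable. As $\Delta$ also has a continuous affine minorant exact at $x$, it has the same $\#$-derivative there. □

THEOREM 2.3 (SIMULTANEOUS VARIATIONAL PRINCIPLE). *For $j=0,1,\dots$, let $g_j:X\to(-\infty,\infty]$ be lower semicontinuous, with finite minimax value $c_j(g_j)$ over a family $\mathcal F_j$. Fix $\varepsilon,\lambda>0$ and $p\ge1$. Let $C$ be the closed convex hull of a set $A_0\in\mathcal F_0$ with*

(a) $\sup_{A_0}g_0<c_0(g_0)+\varepsilon$.

*Then there is $\Delta\in\Lambda_p(C)$ such that, for $f_j=g_j+(\varepsilon/\lambda^p)\Delta$,*

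(b) *every $c_j(f_j)$ has a carrier.*

*Furthermore $c_0(f_0)$ has a minimal carrier $K$ all of whose points $v$ satisfy*

(c) $\operatorname{dist}(v,C)<\lambda$ *and* $\operatorname{dist}(v,C+E_n)\to0$,

(d) $g_0(v)\le f_0(v)\le c_0(f_0)<c_0(g_0)+\varepsilon$.

*If $p>1$ and the norm is $\#$-smooth, then*

(e) *$(\varepsilon/\lambda^p)\Delta$ is $\#$-differentiable on $X$, with derivative of norm at most $p\varepsilon/\lambda$ on $K$.*

The proof rests on two lemmas, stated in the generality needed in §4. Fix $C$ and $p$, a summable sequence $(a_n)_{n\ge0}$ of positive numbers, and a continuous $\psi_0:X\to[0,\infty)$ with bounded sublevel sets. Given the subspaces $E_n$, put $\psi_n=\operatorname{dist}(\cdot,C+E_n)^p$ for $n\ge1$, and

$$\Psi_N=\sum_{k\le N}(k+1)\psi_k,\qquad s_N=\min_{k\le N}\frac{a_k}{k+1},\qquad K_L=\bigcap_N\{\Psi_N\le L\}.$$

When $c(f)$ is finite, define

$$D(f)=\liminf_{N\to\infty}\frac{c(f+s_N\Psi_N)-c(f)}{s_N}\ge0.\tag{2.3}$$

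We write $D_j$ when the family is $\mathcal F_j$. Give $Q=\prod[0,a_n]$ the product of the normalized Lebesgue measures, and put $\varphi_t=\sum t_n\psi_n$.

LEMMA 2.4. *The set $K_L$ is compact, and every open set containing it contains $\{\Psi_N\le L\}$ for large $N$. If $D(f)<L$, then $K_L$ is a carrier of $c(f)$.*

PROOF. The sets $\{\Psi_N\le L\}$ are closed and decreasing. Suppose $\Psi_N(x_N)\le L$ for all $N$. Then $(x_N)$ is bounded, and for $N\ge k$ the point $x_N$ is within $(L/(k+1))^{1/p}$ of $C+E_k$. So $(x_N)$ is totally bounded and has a cluster point, which lies in $K_L$. This gives the first two assertions.

Let $D(f)<L'<L$. For infinitely many $N$ there is $A\in\mathcal F$ with $\sup_A(f+s_N\Psi_N)<c(f)+L's_N$. Then $\sup_Af<c(f)+Ls_N$, and $f<c(f)-(L-L')s_N$ on $A\cap\{\Psi_N>L\}$. Since $s_N\to0$, (2.2) follows. □

LEMMA 2.5. *Let the values $c_j(g_j)$ be finite, and suppose*

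$$c_0(g_0+2a_0\psi_0)<c_0(g_0)+La_0.\tag{2.4}$$

*The subspaces $E_n$ can be chosen so that $D_j(g_j+\varphi_t)<\infty$ for all $j$ and almost all $t\in Q$, while $D_0(g_0+\varphi_t)<L$ on a set of positive measure.*

PROOF. For $t\in Q'=\prod[0,2a_n]$ put $m_j(t)=c_j(g_j+\varphi_t)$. This is the infimum of the continuous functions $u_A(t)=\sup_A(g_j+\varphi_t)$, over those $A\in\mathcal F_j$ with $\sup_Ag_j<\infty$. Whatever the subspaces, $m_j$ is therefore bounded, upper semicontinuous, and nondecreasing in each coordinate.

Write $t|n=(t_0,\dots,t_{n-1},0,\dots)$, and regard it as a point of $R_n=\prod_{k<n}[0,2a_k]$. We give $R_n$ Lebesgue measure, $R_0$ being a point of mass one. Note that $m_j(t|n)$ involves only $\psi_0,\dots,\psi_{n-1}$. By (2.4), choose $L_1<L$ and $A^*\in\mathcal F_0$ with

$$\sup_{A^*}(g_0+2a_0\psi_0)<c_0(g_0)+L_1a_0,$$

and fix $0<\kappa<L-L_1$. We shall find bounded Borel functions $\omega_{j,n}$ on $R_n$ such that

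$$0\le m_j(t)-m_j(t|n)\le\omega_{j,n}(t|n)\qquad(t\in Q'),\tag{2.5}$$

and such that the numbers $I_{j,n}=(n+1)(a_0\cdots a_n)^{-1}\int_{R_n}\omega_{j,n}$ satisfy

$$I_{0,0}=L_1,\qquad I_{j,n}\le\kappa2^{-n}\quad\text{for }n\ge\max(j,1).\tag{2.6}$$

Suppose $n\ge1$ and $E_0,\dots,E_{n-1}$ are chosen. Let $j\le n$. Since $C(R_n)$ is separable, the restriction of $m_j$ to $R_n$ is the infimum of countably many $u_A$. By dominated convergence there is a finite subfamily $\mathcal G_j$ for which $\int_{R_n}(\min_{\mathcal G_j}u_A-m_j)$ is as small as we please. We can thus choose $\mathcal G_j$ and $\delta>0$ so that

$$\omega_{j,n}=\min_{A\in\mathcal G_j}u_A-m_j+\delta$$

satisfies the inequality in (2.6) for all $j\le n$.

The sets in $\mathcal G_0,\dots,\mathcal G_n$ have compact union. Take $E_n\supset E_{n-1}$ so large that $2(\sum a_k)\psi_n\le\delta$ on this union. All later $\psi_k$ will be at most $\psi_n$, so (2.5) holds regardless of later choices.

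When $n=1$, we also make $\psi_1$ so small on $A^*$ that $m_0\le c_0(g_0)+L_1a_0$ throughout $Q'$. We may then take $\omega_{0,0}=L_1a_0$. For $n<j$, let $\omega_{j,n}$ be the constant $\sup m_j-c_j(g_j)$. This completes the construction.

For a nondecreasing $F$ on $[0,2a]$ and $0<h\le a$,

$$\int_0^a\bigl(F(\xi+h)-F(\xi)\bigr)\,d\xi\le h\bigl(F(2a)-F(0)\bigr).\tag{2.7}$$

Adding $s_N\Psi_N$ to $\varphi_t$ increases $t_k$ by $(k+1)s_N\le a_k$, for $k=0,\dots,N$. Make these changes one at a time. Apply (2.7) in the variable $t_k$ to the $k$th increment of $m_j$, and then use (2.5). The earlier coordinates range over a translated box inside $R_k$. Hence the mean of this increment over $Q$ is at most $s_NI_{j,k}$. Summing and applying Fatou's lemma, we get

$$\int_QD_j(g_j+\varphi_t)\,dt\le\sum_kI_{j,k}.$$

The sum is finite for each $j$, and is at most $L_1+\kappa<L$ for $j=0$. □

PROOF OF THEOREM 2.3. By (a), choose positive $a_0<\varepsilon/\lambda^p$ and $L<\lambda^p$ with $\sup_{A_0}g_0<c_0(g_0)+La_0$. Choose the other $a_n$ so that $\sum a_n=\varepsilon/\lambda^p$. The function $\psi_0=\operatorname{dist}(\cdot,C)^p$ vanishes on $A_0$, so (2.4) holds.

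Take $t$ with both properties in Lemma 2.5, and put $\Delta=(\lambda^p/\varepsilon)\varphi_t$. Lemma 2.4 gives (b), and shows that $c_0(f_0)$ has a minimal carrier inside $K_L$. This gives (c). Since $\Delta=0$ on $A_0$, we have $c_0(f_0)\le\sup_{A_0}g_0$. Proposition 2.2 now gives (d) and (e). □

REMARK 2.6. To recover [3, Theorem 2.6], let $\mathcal F_0$ consist of all singletons and let $A_0=\{x_0\}$. By (d), any $v\in K$ minimizes $f_0$. Let $v_n$ be a point of $x_0+E_n$ nearest to $v$. By (c), $\|v_n-v\|<\lambda$ and $v_n\to v$. The function

$$\Delta_p(x)=\sum\mu_n\|x-v_n\|^p+\Bigl(1-\sum\mu_n\Bigr)\|x-v\|^p$$

belongs to the class $\Gamma_p$ of [3], majorizes $\Delta$, and equals $\Delta$ at $v$. So $v$ minimizes $g_0+(\varepsilon/\lambda^p)\Delta_p$. The subderivative assertions, including the Hölder one, follow by differentiating $\Delta_p$ as in [3].

EXAMPLE 2.7. The original perturbations do not suffice in Theorem 2.3. On $\ell_2$ let $g(x)=\sum x_k^2/k$, and let $\mathcal F$ consist of the pairs $\{x,-x\}$ with $\|x\|=1$. Up to a constant, a positive multiple of a member of $\Gamma_2$ is $\tau\|x-w\|^2$. For $f=g+\tau\|\cdot-w\|^2$,

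$$\max\{f(x),f(-x)\}=g(x)+2\tau|\langle w,x\rangle|+\tau(1+\|w\|^2).$$

Testing on basis vectors gives $c(f)=\tau(1+\|w\|^2)$. Any compact set lies in $U=\{g>\eta\}\cup B(0,\frac12)$ for some $\eta>0$. A pair on which $f<c(f)+\eta$ misses $U$, so (2.2) fails and there is no carrier.

**3. Critical points in carriers.** Minimal carriers consist of critical points when the family admits local deformations.

DEFINITION 3.1. A family $\mathcal F$ is *$d$-flexible at $v$* if some open ball $B$ about $v$ has the following property. Each $A\in\mathcal F$ is the image of a continuous map $\gamma:Y\to X$, where $Y$ is a compact polyhedron of dimension at most $d$, such that $\gamma'(Y)\in\mathcal F$ whenever $\gamma'$ is continuous and, for each $u\in Y$, either $\gamma'(u)=\gamma(u)$ or both points lie in $B$.

For instance, fix $Y$, a subpolyhedron $Y_0$ and a continuous $\gamma_0:Y_0\to X$. The images of the continuous extensions of $\gamma_0$ form a family which is $d$-flexible off $\gamma_0(Y_0)$.

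The *index* of a $C^2$ function at a point is the supremum of the dimensions of subspaces on which its Hessian is negative definite. The general position argument below is that of [7, 12].

PROPOSITION 3.2. *Let $f$ be locally Lipschitz, let $K$ be a minimal carrier of $c(f)$, and let $\mathcal F$ be $d$-flexible at $v\in K$. Then $0$ belongs to the Clarke subdifferential $\partial f(v)$. If $X$ is a Hilbert space and $f$ is $C^2$, the index at $v$ is at most $d$.*

PROOF. Suppose either assertion fails. We claim that for small $\delta>0$ and each $0<\rho\le\delta$ there is $\sigma>0$ with this property. Given $\gamma:Y\to X$ as above and $\alpha>0$, there is a continuous field $w$ of unit vectors on $Y$ such that, whenever $\gamma(u)\in B(v,2\delta)$,

$$f(\gamma(u)+sw(u))-f(\gamma(u))\le\begin{cases}\alpha,&0\le s\le\rho,\\-\sigma,&s=\rho.\end{cases}\tag{3.1}$$

If $0\notin\partial f(v)$, take for $w$ a constant direction with negative Clarke derivative.

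In the other case there are $\sigma_0>0$ and a subspace $E$ of dimension $d+1$ with $f''(x)\le-2\sigma_0$ on $E$ for $x\in B(v,3\delta)$. Let $P_E$ be the orthogonal projection. Approximate $-P_E\nabla f\circ\gamma$ within $\alpha'$ by a continuous map $Y\to E$ omitting $0$. A small translate of a piecewise linear approximation will do, since $\dim Y<\dim E$. Normalizing gives $w$ with $\langle\nabla f(\gamma(u)),w(u)\rangle\le\alpha'$. The left side of (3.1) is then at most $s\alpha'-\sigma_0s^2$. For small $\alpha'$ this proves the claim with $\sigma=\sigma_0\rho^2/2$.

Take $\delta$ with $B(v,3\delta)\subset B$, and put $V=B(v,\delta)$. We show that $K\setminus V$ is a carrier. Let $U\supset K\setminus V$ be open and $\eta>0$. Choose $\rho\le\delta$ and an open $U'\supset K\setminus V$ such that all points within $\rho$ of $U'$ lie in $U$. There are $A=\gamma(Y)$ in $\mathcal F$ and $\alpha>0$ with

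$$\sup_Af+\alpha<c(f)+\min(\eta,\sigma),\qquad\sup_{A\setminus(U'\cup V)}f+\alpha<c(f).$$

Let $\chi:X\to[0,1]$ be continuous, equal to $1$ on $V$ and $0$ off $B(v,2\delta)$. Put $\gamma'=\gamma+\rho(\chi\circ\gamma)w$. Its image is in $\mathcal F$, and $f<c(f)+\eta$ on it. If $\gamma'(u)\notin U$, then $\gamma(u)\notin U'$. By (3.1), $f(\gamma'(u))$ is then at most $\sup_Af-\sigma$ or $\sup_{A\setminus(U'\cup V)}f+\alpha$, according as $\gamma(u)$ lies in $V$ or not. Both numbers are below $c(f)$. Thus $K\setminus V$ is a carrier, contrary to minimality. □

In particular, the single perturbation in Theorem 2.3 makes $c_j(f_j)$ a critical value for every $j$ such that $g_j$ is locally Lipschitz and $\mathcal F_j$ is flexible along that level.

**4. Nondegenerate attainment.** From now on $H$ is a separable infinite-dimensional real Hilbert space. Let $\mathcal Q$ consist of the functions

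$$q(x)=\langle Sx,x\rangle+\langle y,x\rangle+q(0),\qquad S=\tau I+T,$$

with $\tau$ real and $T$ compact and self-adjoint. It is a separable Banach space under the norm $\|S\|+\|y\|+|q(0)|$. Let $\mathcal Q_+$ be the open cone on which $S$ is positive and invertible. Up to constants, its members are squared distances to a point in equivalent Hilbert norms. The Hilbert space perturbations of [3, Remark 2.7(c)] are those with $T=0$.

DEFINITION 4.1. A critical point is *nondegenerate* if the Hessian there is invertible. The value $c(f)$ is *strongly attained at $v$* if $v$ is a nondegenerate critical point, $f(v)=c(f)$, and some $A\in\mathcal F$ has $f<c(f)$ on $A\setminus\{v\}$.

Such a set $A$ is optimal, and $v$ is its only highest point.

THEOREM 4.2. *Let $g:H\to\mathbf R$ be $C^2$, with $c(g)$ finite. Let $\mathcal U\subset\mathcal Q_+$ be open, and suppose that for each $q\in\mathcal U$ the family is $d$-flexible at every point where $g+q=c(g+q)$. Then for all $q$ in a dense open subset of $\mathcal U$, the value $c(g+q)$ is strongly attained at a point of index at most $d$.*

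We need two lemmas. The first is a measure-theoretic form of Smale's argument [18]. Fix an orthonormal basis $(e_i)_{i\ge1}$. Let $\nu$ be the law of $\sum2^{-i}\xi_ie_i$, with the $\xi_i$ independent and uniform on $[-1,1]$. Call a $C^2$ function *regular* if those of its critical points at which the Hessian is Fredholm are nondegenerate and have distinct values.

LEMMA 4.3. *If $f$ is $C^2$, then $f-\langle y,\cdot\rangle$ is regular for $\nu$-almost every $y$.*

PROOF. The exceptional sets below are analytic, hence measurable. Let $P_n$ project onto $F_n=\operatorname{span}(e_1,\dots,e_n)$. Suppose $f''(x_0)$ is Fredholm, necessarily of Fredholm index zero. For some $n$, its range and $F_n$ span $H$. On a neighborhood $O$ of $x_0$, the Hessian is then Fredholm and $(I-P_n)\nabla f$ is a submersion into $F_n^\perp$.

The fibres of this submersion are $n$-dimensional $C^1$ manifolds. A point at which $f''$ is not invertible is a critical point of the restriction of $P_n\nabla f$ to its fibre. By Sard's theorem in equal dimensions and Fubini's theorem, $\nabla f$ maps the set of such points in $O$ to a $\nu$-null set. Countably many sets $O$ suffice.

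Next cover the points with invertible Hessian by countably many open sets on which $\nabla f$ is a diffeomorphism. If $x_1(y)$ and $x_2(y)$ are two of the local inverses, the difference $u(y)$ of the corresponding critical values is $C^1$, with gradient $x_2(y)-x_1(y)$. Each set $\{u=0,\ \partial_iu\ne0\}$ meets every line parallel to $e_i$ in a countable set, and so is $\nu$-null. □

LEMMA 4.4. *Let $f$ be $C^2$. Suppose that $\{v\}$ is a carrier of $c(f)$, that $v$ is a nondegenerate critical point, and that the family is $d$-flexible at $v$. Then for every small $s>0$ and all $q\in\mathcal Q$ near enough to $s\|\cdot-v\|^2$, the value $c(f+q)$ is strongly attained at a point with the same index as $v$.*

PROOF. Put $G=f''(v)$ and $c=c(f)=f(v)$. Write $h=h_-+h_+$ for the decomposition into the negative and positive spectral subspaces $H_\pm$ of $G$. Choose $\kappa>0$ with $G\le-4\kappa$ on $H_-$ and $G\ge4\kappa$ on $H_+$. Choose $R$ so that $B(v,4R)$ lies in the ball of Definition 3.1 and $\|f''-G\|\le\kappa$ on it.

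For small $q$, the function $\tilde f=f+q$ has $\|\tilde f''-G\|\le2\kappa$ on this ball. It has a unique critical point $\tilde v$ there, depending continuously on $q$. This point is nondegenerate and has the index of $v$. We may assume $\|\tilde v-v\|<R/2$. On $B(\tilde v,3R)$ the function $\tilde f$ is convex in the directions of $H_+$, and

$$\tilde f(\tilde v+h_-)\le\tilde f(\tilde v)-\kappa\|h_-\|^2,\qquad\langle\nabla\tilde f(\tilde v+h),h_--h_+\rangle\le-2\kappa\|h\|^2.\tag{4.1}$$

Let $\chi:H\to[0,1]$ be Lipschitz, equal to $1$ for $\|h\|\le2R$ and $0$ for $\|h\|\ge3R$.

Fix $A\in\mathcal F$ with $\sup_{A\setminus B(v,R)}f<c$. For small $q$ we have $\tilde f<\tilde f(\tilde v)$ on $A\setminus B(\tilde v,2R)$. The map $\tilde v+h\mapsto\tilde v+h-\chi(h)h_+$ takes $A$ to a member of $\mathcal F$. By convexity and (4.1), $\tilde f<\tilde f(\tilde v)$ at all its points other than $\tilde v$.

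It remains to show that $c(\tilde f)\ge\tilde f(\tilde v)$ when $q=s\|\cdot-v\|^2+q'$, with $s$ small and fixed and $q'$ small enough. Suppose instead that $\max_{A_1}\tilde f<\tilde f(\tilde v)$ for some $A_1\in\mathcal F$. Move $A_1$ by the flow

$$\dot h=\chi(h)(h_--h_+),\qquad h=x-\tilde v.$$

By (4.1), $\tilde f$ does not increase, so the orbits stay a fixed positive distance from $\tilde v$. Since $\tilde f$ is bounded on $\|h\|\le2R$, there is a time $t^*$ such that no orbit stays in that ball throughout $[0,t^*]$. An orbit which crosses from radius $2R$ to radius $R$ lowers $\tilde f$ by at least $2\kappa R^2$. The image $A_2\in\mathcal F$ at time $t^*$ therefore satisfies

$$\tilde f<\tilde f(\tilde v)\ \text{ on }A_2,\qquad\tilde f\le\tilde f(\tilde v)-2\kappa R^2\ \text{ on }A_2\cap B(\tilde v,R).$$

As $q'\to0$ we have $\tilde v\to v$ and $\tilde f(\tilde v)\to c$. For small $q'$ we also have $q\ge sR^2/8$ off $B(\tilde v,R)$ and $q\ge-\kappa R^2$ on it. So if $q'$ is small enough, independently of $A_1$, then $f=\tilde f-q<c$ on the compact set $A_2$. This contradicts the definition of $c$. □

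PROOF OF THEOREM 4.2. Fix $q_0\in\mathcal U$, and let $\theta>0$ be any number such that the ball of radius $2\theta$ about $q_0$ lies in $\mathcal U$. By Lemma 4.4 and Proposition 3.2, it suffices to find $q$ in this ball for which $c(g+q)$ is carried by one nondegenerate critical point.

*Step 1: a compact set.* Apply Lemma 2.5 to $g+q_0$, with $C=\{0\}$, $p=2$, $\psi_0=\|\cdot\|^2$ and $\sum a_n\le\theta/32$. Condition (2.4) holds for a large enough constant. Each $\psi_n$ lies in $\mathcal Q$ and has norm one. We obtain $f_1=g+q_0+\varphi_t$ and $L$ with $D(f_1)<L$.

Cover the compact set $K_{2L}$ by finitely many open balls $B_i$, with centres $x_i$, such that $\|f_1''-f_1''(x_i)\|\le\theta/4$ on $\overline{B_i}$. Consider the spectral subspace of $f_1''(x_i)$ belonging to $(-\infty,-\theta)$. If its dimension exceeds $d$, call $B_i$ *of the first kind*, and let $N_i$ be a $(d+1)$-dimensional subspace of it. Otherwise call $B_i$ *of the second kind*, and let $N_i$ be the whole spectral subspace.

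By Lemma 2.4 and (2.3), there are $N$ and $A\in\mathcal F$ such that $\Psi=\Psi_N$ and $s=s_N$ satisfy

$$\{\Psi\le2L\}\subset\bigcup B_i,\qquad\sup_A(f_1+s\Psi)<c(f_1)+Ls.\tag{4.2}$$

Note that $\|s\Psi\|\le\theta/32$.

*Step 2: the Fredholm property.* Choose a finite-dimensional subspace $E$ containing all the $N_i$, and $0<\sigma\le\theta/128$. Put

$$f_2=f_1+\theta\operatorname{dist}(\cdot,E)^2,\qquad f_{r,y}=f_2+\sigma\|\cdot-y\|^2+r\Psi$$

for $0\le r\le s$ and $\|y\|\le1$. As $A$ is compact, we can take $E$ so large and $\sigma$ so small that $\sup_Af_{s,y}<c(f_1)+Ls$ for all such $y$. Since $f_{0,y}\ge f_1$,

$$c(f_{s,y})-c(f_{0,y})<Ls.\tag{4.3}$$

Also $\|f_{r,y}-f_2\|\le\theta/16$.

We have $f_2''=f_1''+2\theta(I-P_E)$. So whenever $f-f_2\in\mathcal Q$ has norm at most $\theta/8$, and $x\in\overline{B_i}$,

$$\begin{aligned}f''(x)&\le-\theta/2\ \text{ on }N_i&&\text{if }B_i\text{ is of the first kind},\\f''(x)&\ge\theta/2\ \text{ on }E^\perp&&\text{if }B_i\text{ is of the second kind}.\end{aligned}\tag{4.4}$$

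Let $Z$ be the union of the closed balls of the second kind. By (4.4), every point of $\bigcup B_i$ with index at most $d$ lies in $Z$. As $f''$ is bounded on $Z$, there is $M$ with

$$\langle f''(x)h,h\rangle\ge\tfrac\theta4\|h\|^2-M\|P_Eh\|^2\qquad(x\in Z,\ h\in H).$$

Hence $f''(x)+MP_E$ is invertible, and $f''(x)$ is Fredholm on $Z$. For $x,x'$ in one of the balls making up $Z$, integration gives

$$\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge\tfrac\theta4\|x-x'\|^2-M\|P_E(x-x')\|^2.\tag{4.5}$$

It follows that any sequence in $Z$ along which $\nabla f\to0$ has a convergent subsequence.

*Step 3: regularity.* The set of pairs $(r,y)$ for which $f_{r,y}$ is not regular is analytic. For fixed $r$ its section is $\nu$-null, by Lemma 4.3 applied to $f_{r,0}/(2\sigma)$. By Fubini's theorem we can fix $y$ so that $f_{r,y}$ is regular for almost all $r$. By (4.3), the nondecreasing function $r\mapsto c(f_{r,y})$ has derivative less than $L$ on a set of positive measure. Choose $r\in(0,s)$ with both properties, and put $f_3=f_{r,y}$. Then $f_3$ is regular, and

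$$c(f_3+2a\Psi)<c(f_3)+2La\quad\text{for all small }a>0.\tag{4.6}$$

*Step 4: a single point.* By (4.6), Lemmas 2.4 and 2.5 apply afresh to $f_3$, with $\psi_0=\Psi$, constant $2L$, and arbitrarily small weights. They give $q_k\to0$ in $\mathcal Q$, with $\|q_k\|\le\theta/16$, such that $c(f_3+q_k)$ has a minimal carrier $K^k\subset\{\Psi\le2L\}$. The total perturbation $f_3+q_k-g$ is at distance less than $2\theta$ from $q_0$.

By Propositions 2.2 and 3.2, the points of $K^k$ are critical for $f_3+q_k$, lie on one level, and have index at most $d$. By (4.2) and (4.4), $K^k\subset Z$.

Take any $z_k,z_k'\in K^k$. Then $\nabla f_3$ tends to zero along both sequences. By (4.5), after passing to a subsequence they converge to critical points $z,z'\in Z$ of $f_3$ with the same value. Since $f_3$ is regular, $z=z'$ and $f_3''(z)$ is invertible. For large $k$, the map $\nabla(f_3+q_k)$ is injective and has invertible derivative on a fixed ball about $z$. So along the subsequence, eventually $z_k=z_k'$ and this point is nondegenerate.

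We were free to choose $z_k\ne z_k'$ whenever $K^k$ has more than one point. Hence some $K^k$ is a single nondegenerate critical point. □

COROLLARY 4.5. *Let $g:H\to\mathbf R$ be $C^2$, and let $\mathcal F$ consist of the images of paths from $x_0$ to $x_1$. Suppose $c(g)>\max\{g(x_0),g(x_1)\}$. Then for all $q$ in an open subset of $\mathcal Q_+$ whose closure contains $0$, the function $g+q$ has an optimal path with a single highest point. This point is a nondegenerate critical point of index one.*

PROOF. Let $\mathcal U$ consist of those $q\in\mathcal Q_+$ with

$$\max_iq(x_i)-\inf_Hq<c(g)-\max_ig(x_i).$$

This set is open and contains $\tau\|\cdot\|^2$ for small $\tau>0$. For $q\in\mathcal U$, both endpoints lie below the level $c(g+q)$, so Theorem 4.2 applies with $d=1$. The highest point is a limit of lower points of the path, so its index is not zero. □

**5. Morse inequalities.** Write $f^a=\{f<a\}$, and let $H_k$ denote singular homology over a field. We use the Morse lemma for $C^2$ functions [15, Chapter 8]: near a nondegenerate critical point $v$ there are topological coordinates in which

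$$f=f(v)+\|x_+\|^2-\|x_-\|^2.\tag{5.1}$$

Consequently, if $v$ has finite index and $r=f(v)$, then $H_k(f^r\cup\{v\},f^r)$ has dimension one when $k$ is the index, and is zero otherwise.

THEOREM 5.1. *Let $g:H\to\mathbf R$ be $C^2$ and bounded below. For every $q$ in a dense $G_\delta$ subset of $\mathcal Q_+$, the function $f=g+q$ has the following property, for all fields and all $-\infty<a<b\le\infty$. Let $\beta_k=\dim H_k(f^b,f^a)$, and let $n_k$ be the number of nondegenerate critical points of index $k$ with $a\le f<b$. Then*

(a) *$n_d\ge\beta_d$ for every $d$, infinite values being allowed;*

(b) *if $n_0,\dots,n_d$ are finite, then*

$$\sum_{k\le d}(-1)^{d-k}n_k\ge\sum_{k\le d}(-1)^{d-k}\beta_k.$$

PROOF. By universal coefficients we need only consider prime fields. Let $\mathcal O$ be the countable collection of open sets $\{g+q'<r\}$, with $r$ rational and $q'$ in a countable dense subset of $\mathcal Q_+$.

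Fix $q\in\mathcal Q_+$ and a real $r$. Since $g$ is bounded below, the sets $\{g+q'\le r\}$ lie in one ball for all $q'$ near $q$. On that ball $q'\to q$ uniformly as $\|q'-q\|\to0$. This has two consequences. Every minimax value $c(g+q)$ is continuous in $q$. Also, for $r_1<r_2$ there is $\Omega\in\mathcal O$ with

$$\{g+q\le r_1\}\subset\Omega\subset\overline\Omega\subset\{g+q<r_2\}.\tag{5.2}$$

Let $\Omega_0\subset\Omega$ be in $\mathcal O$, and let $0\ne\alpha\in H_d(\Omega,\Omega_0)$. Let $\mathcal F_\alpha$ consist of the images of continuous maps $\gamma:(Y,Y_0)\to(\Omega,\Omega_0)$, where $(Y,Y_0)$ is a compact polyhedral pair of dimension at most $d$ and $\alpha\in\gamma_*H_d(Y,Y_0)$. Gluing the simplices of a representing cycle shows that its support belongs to $\mathcal F_\alpha$. Linear homotopies show that $\mathcal F_\alpha$ is $d$-flexible on $\Omega\setminus\overline{\Omega_0}$. There are only countably many classes $\alpha$, since $\gamma$ may be taken piecewise affine with vertices in a fixed countable dense set.

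Write $c_\alpha$ for the minimax value over $\mathcal F_\alpha$. Let $\mathcal U_\alpha$ be the interior of the set of $q\in\mathcal Q_+$ for which

$$\{g+q=c_\alpha(g+q)\}\subset\Omega\setminus\overline{\Omega_0}.$$

Theorem 4.2 gives a dense open subset $\mathcal V_\alpha$ of $\mathcal U_\alpha$ on which $c_\alpha(g+q)$ is strongly attained. By Baire's theorem,

$$\mathcal R=\bigcap_\alpha\bigl(\mathcal V_\alpha\cup(\mathcal Q_+\setminus\overline{\mathcal U_\alpha})\bigr)$$

is a dense $G_\delta$ in $\mathcal Q_+$. Fix $q\in\mathcal R$ and put $f=g+q$.

(a) Take finitely many cycles representing independent classes of $H_d(f^b,f^a)$. Their supports lie in $\{f\le b'\}$ and their boundaries in $\{f\le a'\}$, for some $a'<a\le b'<b$. Choose $a'<a''<a$ and $b'<b''<b$. By (5.2) there are $\Omega_0,\Omega\in\mathcal O$ with

$$\{f\le a'\}\subset\Omega_0\subset\overline{\Omega_0}\subset f^{a''},\qquad\{f\le b''\}\subset\Omega\subset f^b.$$

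Our cycles span a subspace $W$ of $H_d(\Omega,\Omega_0)$ which maps injectively into $H_d(f^b,f^a)$. Thus $a\le c_\alpha(f)\le b'$ for each nonzero $\alpha\in W$. For $q'$ near $q$, the level set $\{g+q'=c_\alpha(g+q')\}$ lies in $\{a''<f<b''\}$. So $q\in\mathcal U_\alpha$, and therefore $c_\alpha(f)$ is strongly attained.

For $a\le r\le b'$, let $W_r$ consist of zero and the classes $\alpha\in W$ with $c_\alpha(f)\le r$. These subspaces increase to $W$ with finitely many jumps. Let $\iota_r:W_r\to H_d(\Omega,f^r)$ be the natural map. By the exact sequence of the triple $(\Omega,f^r,\Omega_0)$, a nonzero $\alpha$ lies in its kernel exactly when $c_\alpha(f)<r$. Hence

$$\dim W=\sum_r\dim\iota_r(W_r).$$

If $c_\alpha(f)=r$ is strongly attained at $v$, then $\iota_r\alpha$ comes from $H_d(f^r\cup\{v\},f^r)$. So $\dim\iota_r(W_r)$ is at most the number of nondegenerate critical points of index $d$ at level $r$. Thus $\dim W\le n_d$, which proves (a).

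(b) Consider only nondegenerate critical points of index at most $d$ with values in $[a,b)$. Let $v_1,\dots,v_l$ be those at a level $r$. In disjoint charts (5.1), take small closed discs $\{x_-=0,\ \|x_+\|\le\rho\}$, and call their union $\Sigma$. For $0<\delta<\rho^2$ we have inclusions

$$(f^r\cup\{v_1,\dots,v_l\},f^r)\to(f^{r+\delta},f^r)\to(f^{r+\delta},f^{r+\delta}\setminus\Sigma).$$

By excision, the homology of each outer pair has as a basis the classes of small discs $\{x_+=0\}$ through the $v_i$. The composite therefore induces an isomorphism. So $\dim H_k(f^{r+\delta},f^r)$ is at least the number of $v_i$ of index $k$. For small $\delta$ and $k\le d$, part (a) gives equality.

On an interval containing none of the critical values under consideration, (a) shows that the relative homology vanishes in degrees at most $d$. We can thus divide $[a,b)$ into finitely many half-open intervals, on each of which $n_k=\beta_k$ for $k\le d$. The sum $\sum_{k\le d}(-1)^{d-k}\dim H_k$ is subadditive over triples [16, §5], and (b) follows. □

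EXAMPLE 5.2. The perturbation need not restore the Palais–Smale condition. Let $\chi:\mathbf R\to[0,1]$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[\frac14,\infty)$. Put $g(x)=-\sum_n\chi(\|x-e_n\|^2)$, a bounded smooth function. For every small $q$, the function $f=g+q$ is below $-\frac23$ at $e_n$ and above $-\frac13$ on the boundary of $B(e_n,\frac12)$. Ekeland's principle gives $x_n\in B(e_n,\frac12)$ with $\|\nabla f(x_n)\|\le1/n$. The values $f(x_n)$ are bounded and $(x_n)$ has no convergent subsequence. Theorem 5.1 nevertheless applies to $g$.
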